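# The Exact Tolerance of Sequential Independence Testing to Simultaneous Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

The sequential kernelized independence tests of Podkopaev, Blöbaum, Kasiviswanathan and Ramdas remain valid under drift, provided that the two marginals never change together within a betting round. We determine how far any test can relax this proviso. Let the null allow joint changes in a fraction $\delta$ of the rounds. For every alternative $P$, the critical fraction is $\kappa(P)$, the total variation distance between a pair of observations and the same pair with its $Y$-values swapped. For Gaussian and other totally positive laws, this is Kendall's tau. Below the threshold, a single betting test is consistent. Above it, no test is, because the i.i.d. dependent stream is exactly a mixture of drifting independent streams. For tie-free laws, we also find the optimal stopping time near the threshold, including its constant. When changes between rounds are counted too, the critical fraction lies between $\kappa$ and $\sqrt{8\kappa}$. The lower end is attained, and an explicit example attains the upper end up to a constant.

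## 1 Introduction

Two independent streams can look dependent if their distributions move together. The sequential kernelized independence test (SKIT) of Podkopaev et al. [1] guards against this by comparing each pair of observations with its swapped copy. It is valid under arbitrarily large drift as long as only one marginal moves at a time. An example in [1, Appendix D] shows that its wealth process can fail to be a martingale when both move.

That example concerns one test. It leaves open whether another test could withstand frequent joint changes at unknown times, and how frequent they could be.

**Problem Setup.** We observe $Z_t=(X_t,Y_t)$, $t\ge1$, in a product of standard Borel spaces. A *drift* is a sequence $\theta=(p_t,q_t)_{t\ge1}$ of marginal laws. It generates the stream $Q_\theta=\bigotimes_t(p_t\times q_t)$, in which all variables are independent. The indicator of a *joint change* at step $t$ is
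$$j_t(\theta)=\mathbf 1\{p_t\ne p_{t+1}\text{ and }q_t\ne q_{t+1}\}.$$
Round $i$ consists of $W_i=(X_{2i-1},X_{2i},Y_{2i-1},Y_{2i})$. For $\delta\in[0,1]$ and $c\ge0$, consider the nulls
$$H_0^{\rm pair}(\delta,c):\ \sum_{i\le n}j_{2i-1}\le\delta n+c\ \ \forall n,\qquad\quad H_0^{\rm all}(\delta,c):\ \sum_{t\le n}j_t\le\delta n+c\ \ \forall n.$$
Both versions occur in [1]. The assumption is stated there as $H_0^{\rm all}(0,0)$. The validity proof needs only $H_0^{\rm pair}(0,0)$, and in Example 1 of [1] both marginals move between rounds.

A level-$\alpha$ test is a stopping time $\tau$ with $Q_\theta(\tau<\infty)\le\alpha$ for every $\theta$ in the null. It is consistent against a joint law $P$ if $P^\infty(\tau<\infty)=1$. The *tolerance* $\delta^{\rm pair}(P)$ is the supremum of those $\delta$ for which such a test of $H_0^{\rm pair}(\delta,c)$ exists for all $c\ge0$ and $\alpha\in(0,1)$, with $\sup\emptyset=0$. We define $\delta^{\rm all}(P)$ in the same way. The tests may depend on $P$ and need not use betting.

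Let $\Pi$ be the law of $(X_1,X_2,Y_1,Y_2)$ for two independent draws from $P$, and let $\tilde\Pi$ be the law of $(X_1,X_2,Y_2,Y_1)$. Define
$$\kappa=\kappa(P)=\mathrm{TV}(\Pi,\tilde\Pi)=\sup_A\,[\Pi(A)-\tilde\Pi(A)].$$
It vanishes exactly when $X$ and $Y$ are independent.

**Our Contributions.**

1. We prove that $\delta^{\rm pair}(P)=\kappa(P)$ for every $P$. Swap-based bets attain this limit, so no other kind of test is more tolerant.
2. For tie-free $P$, the optimal number of observations per unit of $\log(1/\alpha)$ is asymptotic to $4(1-\kappa)/(\kappa-\delta)^2$ as $\delta\uparrow\kappa$.
3. We prove that $\kappa\le\delta^{\rm all}\le\sqrt{8\kappa}$, and construct laws with arbitrarily small $\kappa$ and $\delta^{\rm all}\ge0.44\sqrt\kappa$. Under this count, looking beyond pairs can improve tolerance by an unbounded factor, but never past order $\sqrt\kappa$.

**Example 1.** In the Gaussian model $Y=\beta X+\varepsilon$ of [1], we have $\kappa=\frac2\pi\arctan|\beta|$. At $\beta=0.3$, dependence is detectable if joint changes are allowed in 18% of the rounds. If they are allowed in 19%, no test is consistent.

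**Related Work.** Betting on pairs has been developed further in [2, 3, 4]. Henzi and Law [5] give a rank-based test that is valid when one of the two sequences is i.i.d., a setting without joint changes. Optimal growth rates and stopping times for i.i.d. nulls are studied in [6, 7, 8]. Wieck-Sosa et al. [9] obtain asymptotic tests for nonstationary series by estimating time-varying means. Yao [10] proves an impossibility result for stationary ergodic processes. We know of no earlier threshold for the frequency of joint changes.

Several ingredients are classical. Lower bounds through mixtures of nulls go back to Le Cam and Kraft [11], and truncated likelihood ratios for contamination to Huber [12]. Nelsen [13] expressed Kendall's tau as an average of $2\times2$ determinants of the density, which is essentially Proposition 1. Our example uses the character bound behind the inner-product extractor of Chor and Goldreich [14].

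## 2 Exact Tolerance to Joint Changes

We begin with the construction that limits all tests. Write $M=\Pi\wedge\tilde\Pi$ for the common part of the two laws. It has mass $1-\kappa$.

**Theorem 1.** *For every $P$, the measure $M$ is a mixture of products $p_1\times p_2\times q\times q$. Consequently, there are random marginals such that*
$$\Pi=\mathbb E[p_1\times p_2\times q_1\times q_2],\qquad \mathbb P(p_1\ne p_2,\ q_1\ne q_2)=\kappa(P).$$
*No representation of $\Pi$ in this form has a smaller probability of a joint change.*

It is immediate that $Y_1,Y_2$ are exchangeable under $M$ given $X_1,X_2$. This alone is not enough, since an exchangeable pair need not be a mixture of i.i.d. pairs [15]. In two-sample testing, that distinction changes the optimal growth rate [8, Theorem 6.1]. Theorem 1 shows that the overlap $M$ always is such a mixture.

**Discounted Swap Test.** Let $S_X$ and $S_Y$ swap the two $X$-values and the two $Y$-values of a round. A *swap payoff* is a measurable $f$ with values in $[-1,1]$ such that $f\circ S_X=f\circ S_Y=-f$. The payoffs of SKIT are examples. So is
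$$f_A=\tfrac12\left(\mathbf 1_A+\mathbf 1_A\circ S_XS_Y-\mathbf 1_A\circ S_X-\mathbf 1_A\circ S_Y\right)$$
for any measurable set $A$. The test below gives back the most that the permitted joint changes could have earned.

> **Algorithm 1 (Discounted swap test).**
> **Input:** $\delta,c,\alpha$, swap payoffs $f_\ell$, fractions $\lambda_\ell\in(0,1)$, and weights $\pi_\ell>0$ summing to one.
> After round $n$, compute
> $$\mathcal K_n=\sum_\ell\pi_\ell\,(1+\lambda_\ell)^{-\delta n-c}\prod_{i\le n}\bigl(1+\lambda_\ell f_\ell(W_i)\bigr).$$
> Reject as soon as $\mathcal K_n\ge1/\alpha$.

The *universal* version uses all pairs $(f_A,\lambda)$, where $\lambda$ is rational and $A$ ranges over a countable generating algebra.

**Theorem 2.** *Fix $\delta\in[0,1]$, $c\ge0$ and $\alpha\in(0,1)$.*

1. *Algorithm 1 has level $\alpha$ under $H_0^{\rm pair}(\delta,c)$. Its universal version is consistent against every $P$ with $\kappa(P)>\delta$.*
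2. *If $\kappa(P)<\delta$, every level-$\alpha$ test of $H_0^{\rm pair}(\delta,c)$ satisfies*
$$P^\infty(\tau<\infty)\le\alpha+(1-\alpha)\,e^{-8c(\delta-\kappa(P))}.$$

*Hence $\delta^{\rm pair}(P)=\kappa(P)$.*

The threshold often has a familiar form.

**Proposition 1.** *Suppose that $P$ on $\mathbb R^2$ has a density $L$ with respect to a product measure, and that $L(x,y)L(x',y')\ge L(x,y')L(x',y)$ whenever $x<x'$ and $y<y'$. Then $\kappa(P)$ is Kendall's tau, $\mathbb E\,\mathrm{sign}((X_1-X_2)(Y_1-Y_2))$.*

For a Gaussian law with correlation $\rho$, the classical arcsine formula gives $\kappa=\frac2\pi\arcsin|\rho|$, after reflecting $Y$ if needed. This yields Example 1. The proofs for this section are in Appendix A.2.

**Remark 1 (Small joint changes).** Let $\sigma(p,p')=\mathrm{TV}(p\times p',p'\times p)$, which is at most $2\,\mathrm{TV}(p,p')$. Enlarge the null by replacing $j_t$ with the smaller cost $\sigma(p_t,p_{t+1})\,\sigma(q_t,q_{t+1})$. Both marginals may then move slightly in every round, and the threshold is still $\kappa$. Part 2 holds because the null has grown. By Lemma 1 below, the proof of part 1 applies with the discount $e^{-\lambda_\ell(\delta n+c)}$.

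**Remark 2 (Marginals with densities).** Our construction uses point masses, but the threshold does not rely on them when $P$ has a lower semicontinuous Lebesgue density. Such a density is an increasing limit of dyadic step functions. Thus $P=(1-\epsilon)P'+\epsilon P''$ with $\epsilon$ arbitrarily small, where $P'$ has constant density on each cell of a grid and $P''$ is a mixture of uniform laws on boxes. Apply Theorem 1 to the cell labels of $P'$, and replace each label by the uniform law on its cell. Since $\kappa(P')\le\kappa(P)+4\epsilon$, this represents $\Pi$ using only marginals with densities, with joint-change probability at most $\kappa(P)+6\epsilon$.

## 3 Stopping Times Near the Threshold

Let $a,\tilde a$ be the densities of $\Pi,\tilde\Pi$ with respect to $\mu=\Pi+\tilde\Pi$. The oracle payoff is $f^\star=\mathrm{sign}(a-\tilde a)$. We call $P$ *tie-free* if $\Pi(a=\tilde a)=0$. Gaussian laws with $0<|\rho|<1$ are tie-free.

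Let $T(\delta,c,\alpha)$ be the infimum of $\mathbb E_P\tau$ over level-$\alpha$ tests of $H_0^{\rm pair}(\delta,c)$, where $\tau$ counts observations. Set
$$N^-(\delta)=\sup_c\liminf_{\alpha\to0}\frac{T(\delta,c,\alpha)}{\log(1/\alpha)},\qquad N^+(\delta)=\sup_c\limsup_{\alpha\to0}\frac{T(\delta,c,\alpha)}{\log(1/\alpha)}.$$

**Theorem 3.** *Let $P$ be tie-free with $0<\kappa<1$. As $\delta\uparrow\kappa$,*
$$N^-(\delta)\sim N^+(\delta)\sim\frac{4(1-\kappa)}{(\kappa-\delta)^2}.$$
*Algorithm 1 attains this with the single payoff $f^\star$ and $\lambda=(\kappa-\delta)/(1-\delta)$.*

The proof is in Appendix A.3. For Gaussian laws, $f^\star$ is the sign of $\rho(X_1-X_2)(Y_1-Y_2)$. With the sample covariance in place of $\rho$, this is the sign of the linear-kernel statistic in [1, Section 4]. Near the threshold, discarding its magnitude costs nothing to first order.

## 4 Counting Joint Changes at Every Step

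The mixture behind Theorem 2 changes both marginals freely between rounds. Under $H_0^{\rm all}$ those changes are counted, and longer windows become informative.

For $m\ge2$, an *$m$-score* is a bounded measurable function $\phi(Z_1,\dots,Z_m)$ such that
$$\mathbb E_{Q_\theta}\phi\le\frac{j_1+\dots+j_{m-1}}{m-1}\quad\text{for every drift }\theta.$$
Its mean certifies a frequency of joint changes. Let $\kappa_m(P)$ be the supremum of $\mathbb E_{P^m}\phi$ over all $m$-scores.

**Theorem 4.** *For every $P$ and $m\ge2$,*
$$\kappa_2=\kappa,\qquad \kappa_m\le2(m-1)\kappa,\qquad \kappa_m\le\delta^{\rm all}\le\sqrt{8\kappa}.$$
*On finite spaces, we also have $\delta^{\rm all}\le\kappa_m+1/m$, so that $\delta^{\rm all}=\lim_m\kappa_m$.*

**Example 2 (Pairs can suffice).** If $X=Y$, then $\kappa=\mathbb P(X_1\ne X_2)$. Taking $p_t=q_t$ to be the point mass at $X_t$ produces joint changes with exactly this frequency. By Lemma 2 below, $\delta^{\rm all}=\kappa$.

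For a standard Gaussian pair with correlation $\rho$, the inequality $2|xy|\le x^2+y^2$ gives $P\ge w\,\mathcal N(0,1-|\rho|)^{\otimes2}$, where $w^2=(1-|\rho|)/(1+|\rho|)$. Independently at each time, use this product with probability $w$, and otherwise use point masses drawn from the remainder. Lemma 2 gives $\delta^{\rm all}\le1-w^2\le2|\rho|\le\pi\kappa$.

In general, however, both upper bounds in terms of $\kappa$ have the right order. Let $\mathbb F_k$ be the field with $k$ elements, and let $P_{k,d}$ be uniform on
$$\{(x,y)\in\mathbb F_k^d\times\mathbb F_k^d:\langle x,y\rangle\ne0\}.$$

**Theorem 5.** *Let $k\ge4$ be a power of $4$. For all sufficiently large $d$, the law $P_{k,d}$ satisfies $1/k<\kappa<2/k$,*
$$\delta^{\rm all}\ge0.44\sqrt\kappa,\qquad\text{and}\qquad\kappa_m\ge0.3\,(m-1)\kappa\quad\text{for }2\le m\le1+\kappa^{-1/2}.$$

For these laws, the tolerance certified by a window grows linearly with its length, until that length is of order $\kappa^{-1/2}$. No test of any kind improves on the resulting order $\sqrt\kappa$. The proofs are in Appendix A.4.

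**Remark 3 (HSIC payoffs).** The oracle HSIC payoff, normalized as in [1], has mean $\sqrt{\mathrm{HSIC}}$. In Algorithm 1, its growth rate is at most $\lambda(\sqrt{\mathrm{HSIC}}-\delta\log2)$. This can fall far short of Theorem 2. For $P_{2,d}$ we have $\kappa\to3/4$ as $d\to\infty$, whereas $\sqrt{\mathrm{HSIC}}\le2^{-d/2}$ for every pair of kernels bounded by one.

## 5 Conclusion

The requirement that only one marginal change per round can be waived in any fraction of rounds below $\kappa(P)$, and in no fraction above it. For totally positive laws, this gives Kendall's tau an operational meaning: it is the least frequency of within-round joint changes with which independent streams can imitate the dependence exactly.

When every step is counted, we have identified the extreme orders $\kappa$ and $\sqrt\kappa$. The best constant in the square-root bound remains open, as does the exact Gaussian tolerance under that count.

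# Appendix

## A Proofs

### A.1 Auxiliary Results

We use two standard inequalities.

- *Ville's inequality:* a nonnegative supermartingale started at one ever reaches $b$ with probability at most $1/b$.
- *Hoeffding's lemma:* if $V$ lies in an interval of length $b$, then $\mathbb Ee^{s(V-\mathbb EV)}\le e^{s^2b^2/8}$.

**Lemma 1.** *Every swap payoff $f$ satisfies*
$$\mathbb E_{p_1\times p_2\times q_1\times q_2}f\le\sigma(p_1,p_2)\,\sigma(q_1,q_2)\le\mathbf 1\{p_1\ne p_2,\ q_1\ne q_2\}.$$
*Moreover, $\mathbb E_\Pi f_A=\Pi(A)-\tilde\Pi(A)$, and $f^\star$ has a version that is a swap payoff, with $\mathbb E_\Pi f^\star=\kappa$.*

*Proof.* By the two antisymmetries, the first expectation equals
$$\frac14\iint f\ d(p_1\times p_2-p_2\times p_1)\ d(q_1\times q_2-q_2\times q_1).$$
The two signed measures have total variation norms $2\sigma(p_1,p_2)$ and $2\sigma(q_1,q_2)$. This gives the bound.

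The law $\Pi$ is invariant under $S_XS_Y$, and either swap alone maps it to $\tilde\Pi$. This gives the mean of $f_A$. It also shows that the swap payoff
$$\mathrm{sign}(a+a\circ S_XS_Y-a\circ S_X-a\circ S_Y)$$
equals $\mathrm{sign}(a-\tilde a)$ $\mu$-almost everywhere. Its mean under $\Pi$ is $\frac12\int f^\star(a-\tilde a)\,d\mu=\kappa$. ∎

**Lemma 2.** *Suppose that $P^\infty=\mathbb E\,Q_\theta$ for a random drift $\theta$. Every level-$\alpha$ test of either null $H_0(\delta,c)$ satisfies*
$$P^\infty(\tau<\infty)\le\alpha+(1-\alpha)\,\mathbb P(\theta\notin H_0(\delta,c)).$$
*If $\limsup_n n^{-1}\sum_{t\le n}j_t\le\delta_0$ almost surely, then $\delta^{\rm all}(P)\le\delta_0$.*

*Proof.* Average $Q_\theta(\tau<\infty)$, which is at most $\alpha$ on the null and at most one elsewhere. For $\delta>\delta_0$, the variable $\sup_n(\sum_{t\le n}j_t-\delta n)$ is almost surely finite. The bound is therefore below one for large $c$. ∎

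Below, $P_x$ denotes the conditional law of $Y$ given $X=x$, and $|\nu|$ denotes the mass of a measure $\nu$. Since the spaces are standard Borel, densities between kernels can be chosen jointly measurable.

### A.2 Proofs for Section 2

**Proof of Theorem 1.** Fix $x_1,x_2$. Put $\nu=P_{x_1}+P_{x_2}$ and $r=dP_{x_1}/d\nu\in[0,1]$, and write $u=r(y_1)$, $v=r(y_2)$. With respect to $\nu\times\nu$, the conditional density of $(Y_1,Y_2)$ is $u(1-v)$ under $\Pi$ and $v(1-u)$ under $\tilde\Pi$. Their minimum is $(u\wedge v)(1-u\vee v)$, and
$$u(1-v)=(u\wedge v)(1-u\vee v)+(u-v)_+.$$

For $s\in(0,1)$, let $w_s(u)=\mathbf 1\{u>s\}(1-u)/(1-s)$. Both terms are mixtures of products:
$$(u\wedge v)(1-u\vee v)=\int_0^1w_s(u)w_s(v)\,ds,\qquad (u-v)_+=\int_0^1\mathbf 1\{u>s\}\mathbf 1\{v\le s\}\,ds.$$
If $u\wedge v<1$, the first identity follows from $\int_0^b(1-s)^{-2}ds=b/(1-b)$ with $b=u\wedge v$. If $u=v=1$, both of its sides vanish.

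Define the finite measures $A_s=w_s(r)\nu$, $U_s=\mathbf 1\{r>s\}\nu$ and $V_s=\mathbf 1\{r\le s\}\nu$. Then
$$P_{x_1}\times P_{x_2}=\int_0^1A_s\times A_s\,ds+\int_0^1U_s\times V_s\,ds.\tag{1}$$
Both $\Pi$ and $\tilde\Pi$ have $X$-marginal $P_X\times P_X$. Integrating the first term of (1) against this marginal therefore gives $M$, which proves the first claim.

Now draw $(x_1,x_2)\sim P_X\times P_X$, and let $p_i$ be the point mass at $x_i$. Draw $(B,s)\in\{0,1\}\times(0,1)$ with density $|A_s|^2$ on $\{B=0\}$ and $|U_s||V_s|$ on $\{B=1\}$. By (1), this is a probability density. Set
$$(q_1,q_2)=\begin{cases}(A_s/|A_s|,\ A_s/|A_s|),&B=0,\\ (U_s/|U_s|,\ V_s/|V_s|),&B=1.\end{cases}$$
The resulting mixture is $\Pi$. A joint change requires $B=1$, which has probability $1-|M|=\kappa$.

Conversely, in any representation, Lemma 1 gives $\kappa=\mathbb E_\Pi f^\star\le\mathbb P(p_1\ne p_2,\ q_1\ne q_2)$. ∎

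**Proof of Theorem 2.**

1. Fix a null drift. By Lemma 1,
$$\sum_\ell\pi_\ell\prod_{i\le n}\frac{1+\lambda_\ell f_\ell(W_i)}{(1+\lambda_\ell)^{j_{2i-1}}}$$
is a nonnegative supermartingale started at one. It dominates $\mathcal K_n$, so Ville's inequality gives level $\alpha$.

   Now let $\kappa(P)>\delta$. Sets in a generating algebra approximate every measurable set in $\mu$-measure, so some $A$ in the algebra has $\mathbb E_\Pi f_A>\delta$. The function
$$\lambda\mapsto\mathbb E_\Pi\log(1+\lambda f_A)-\delta\log(1+\lambda)$$
vanishes at zero and has positive derivative there. It is thus positive at some rational $\lambda\in(0,1)$. By the strong law, the corresponding term of $\mathcal K_n$ tends to infinity almost surely.

2. Apply Theorem 1 independently in each round. Then $P^\infty=\mathbb E\,Q_\theta$, and the variables $j_{2i-1}$ are i.i.d. Bernoulli$(\kappa)$. For $s=8(\delta-\kappa)$, Hoeffding's lemma shows that $\exp\{s\sum_{i\le n}(j_{2i-1}-\delta)\}$ is a supermartingale. By Ville's inequality, $\theta$ violates the budget with probability at most $e^{-sc}$. Lemma 2 completes the proof. ∎

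**Proof of Proposition 1.** Let $\Delta=L(x_1,y_1)L(x_2,y_2)-L(x_1,y_2)L(x_2,y_1)$ be the density of $\Pi-\tilde\Pi$, and let $f=\mathrm{sign}((x_1-x_2)(y_1-y_2))$. The assumption gives $|\Delta|=f\Delta$. Since $f$ is a swap payoff,
$$\kappa=\tfrac12\int f\Delta=\tfrac12(\mathbb E_\Pi f-\mathbb E_{\tilde\Pi}f)=\mathbb E_\Pi f.\qquad∎$$

### A.3 Proofs for Section 3

**Proof of Theorem 3.** The measure $M$ is swap-invariant and gives no mass to $\{a=\tilde a\}$. Hence
$$M(a>\tilde a)=M(a<\tilde a)=\Pi(a<\tilde a)=\frac{1-\kappa}2.\tag{2}$$

*Upper bound.* By (2), $f^\star=\pm1$ with probabilities $(1\pm\kappa)/2$. For $\lambda=(\kappa-\delta)/(1-\delta)$, the log-wealth is a random walk with bounded increments of mean
$$g=(1-\delta)\left[\frac{1+\lambda}2\log(1+\lambda)+\frac{1-\lambda}2\log(1-\lambda)\right]\ge\frac{(1-\delta)\lambda^2}2.$$
By Wald's identity, the expected number of rounds is at most $(\log(1/\alpha)+O(1))/g$ for fixed $c$. Each round uses two observations, so $N^+(\delta)\le4(1-\delta)/(\kappa-\delta)^2$.

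*Lower bound, step 1: truncation.* For $u>0$, let $M_u$ have density $a\wedge(1+u)\tilde a$. Then $M\le M_u\le\Pi$, and
$$\frac{dM_u}{dM}=1+uh_u,\qquad h_u=1\wedge\frac{(a/\tilde a-1)_+}{u}.$$
As $u\downarrow0$, $h_u\to\mathbf 1\{a>\tilde a\}$ boundedly. By (2), its mean and variance under $\bar M=M/(1-\kappa)$ tend to $1/2$ and $1/4$.

Put $\delta_u=1-|M_u|$, $\bar M_u=M_u/|M_u|$ and $\Gamma_u=|M_u|\,\mathrm{KL}(\bar M_u\|\bar M)$. With $F(z)=z\log z$, Taylor expansion gives
$$\kappa-\delta_u=(1-\kappa)\,u\,\mathbb E_{\bar M}h_u\sim\frac{(1-\kappa)u}2,$$
$$\Gamma_u=(1-\kappa)\bigl[\mathbb E_{\bar M}F(1+uh_u)-F(1+u\,\mathbb E_{\bar M}h_u)\bigr]\sim\frac{(1-\kappa)u^2}8.$$
The function $u\mapsto\delta_u$ is continuous, nonincreasing and below $\kappa$. For $\delta$ close to $\kappa$, we can therefore choose $u$ with $\delta_u=\delta-(\kappa-\delta)^2>0$. As $\delta\uparrow\kappa$, we have $u\to0$ and
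$$\Gamma_u\sim\frac{(\kappa-\delta)^2}{2(1-\kappa)}.\tag{3}$$

*Step 2: change of measure.* Fix such $\delta$ and $u$. Define two laws $\mathbb P,\mathbb P'$ under which the pairs $(B_i,W_i)$ are i.i.d. with $B_i\sim\mathrm{Bernoulli}(\delta_u)$:

- Given $B_i=1$, the round $W_i$ has law $(\Pi-M_u)/\delta_u$ under both.
- Given $B_i=0$, it has law $\bar M_u$ under $\mathbb P$ and $\bar M$ under $\mathbb P'$.

Under $\mathbb P$, the observed stream has law $P^\infty$. Let $G=\{\sum_{i\le n}B_i\le\delta n+c\ \forall n\}$.

By Theorem 1, $\bar M$ is a mixture of rounds without a joint change. Any law of a round is a mixture of point masses, which are products. Given the labels, $\mathbb P'$ is thus a mixture of drifts with $j_{2i-1}\le B_i$. Every level-$\alpha$ test consequently satisfies $\mathbb P'(G,\tau<\infty)\le\alpha$.

On the $\sigma$-field of all labels and the first $n$ rounds, $\log(d\mathbb P/d\mathbb P')$ is a sum $\Lambda_n$ of $n$ bounded i.i.d. variables with $\mathbb P$-mean $\Gamma_u$. For $\epsilon\in(0,1/2)$, it follows that
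$$\mathbb P(\tau\le2n)\le\mathbb P(G^c)+\mathbb P\bigl(\Lambda_n>(1-\epsilon)\log(1/\alpha)\bigr)+\alpha^\epsilon.$$
Take $n=\lfloor(1-2\epsilon)\log(1/\alpha)/\Gamma_u\rfloor$. The last two terms do not depend on the test and vanish as $\alpha\to0$. Since $\delta_u<\delta$, we also have $\mathbb P(G)\to1$ as $c\to\infty$. Letting $\epsilon\to0$ gives $N^-(\delta)\ge2/\Gamma_u$, and (3) completes the proof. ∎

### A.4 Proofs for Section 4

**Proof of Theorem 4.** By Lemma 1, $f^\star$ is a 2-score, so $\kappa_2\ge\kappa$. Averaging any 2-score over the representation in Theorem 1 gives $\kappa_2\le\kappa$.

*From scores to tests.* Let $\phi$ be an $m$-score with $|\phi|\le b$, and let $\Phi_n=\sum_{t\le n}\phi(Z_t,\dots,Z_{t+m-1})$. Each step belongs to at most $m-1$ windows. Under $H_0^{\rm all}(\delta,c)$, we therefore have $\mathbb E\Phi_n\le\delta(n+m)+c$.

The summands in each residue class modulo $m$ are independent. Hölder's inequality across the classes and Hoeffding's lemma give $\mathbb Ee^{s(\Phi_n-\mathbb E\Phi_n)}\le e^{mnb^2s^2/2}$. Reject when
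$$\Phi_n>\delta(n+m)+c+b\sqrt{2mn\log\bigl(n(n+1)/\alpha\bigr)}.$$
By the Chernoff and union bounds, the level is at most $\sum_n\alpha/(n(n+1))=\alpha$. Under $P^\infty$, we have $\Phi_n/n\to\mathbb E_{P^m}\phi$ almost surely, so the test is consistent when this mean exceeds $\delta$. Hence $\kappa_m\le\delta^{\rm all}$.

*A representation of $P^m$.* Draw $x_1,\dots,x_m$ i.i.d. from $P_X$, and let $p_i$ be the point mass at $x_i$. Let $\nu=\bigwedge_iP_{x_i}$. Independently for each $i$, take $q_i=\nu/|\nu|$ with probability $|\nu|$. Otherwise call $i$ *exceptional* and take $q_i=(P_{x_i}-\nu)/(1-|\nu|)$. The resulting mixture is $P^m$.

Since $P_{x_1}-\nu\le\sum_{i\ge2}(P_{x_1}-P_{x_i})_+$, we have
$$1-|\nu|\le\sum_{i=2}^m\mathrm{TV}(P_{x_1},P_{x_i}).$$
The mean of each summand is the total variation distance between the laws of $(X_1,X_2,Y_1)$ and $(X_1,X_2,Y_2)$. This is at most $\kappa$. Each index is thus exceptional with probability at most $(m-1)\kappa$.

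A joint change inside the block needs an exceptional endpoint, so $\mathbb Ej_t\le2(m-1)\kappa$ for $t<m$. Averaging an $m$-score gives $\kappa_m\le2(m-1)\kappa$.

Next concatenate independent blocks, paying at most one joint change per boundary. The strong law and Lemma 2 give
$$\delta^{\rm all}\le\frac1m+2(m-1)\kappa,$$
which is also trivially true for $m=1$. If $\kappa>0$, take $m=\lceil(2\kappa)^{-1/2}\rceil$, so that each term is at most $\sqrt{2\kappa}$. If $\kappa=0$, let $m\to\infty$.

*Finite spaces.* Restrict drifts to their first $m$ times, and put $J(\theta)=\sum_{t<m}j_t$. This function is lower semicontinuous. Hence
$$\mathcal C=\mathrm{conv}\{(Q_\theta,z):J(\theta)\le z\le m-1\}$$
is compact. The function $\Psi(R)=\min\{z:(R,z)\in\mathcal C\}$ is convex and lower semicontinuous. It is finite for every law $R$ of $m$ observations, since point masses are products.

It follows that $\Psi$ is the supremum of its affine minorants. Each of these has the form $R\mapsto(m-1)\mathbb E_R\phi$ for an $m$-score $\phi$. Thus $P^m$ has a representation with $\mathbb EJ\le(m-1)\kappa_m$. Concatenating as before gives $\delta^{\rm all}\le\kappa_m+1/m$. ∎

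**Proof of Theorem 5.** Put $D=k^d$, and let $\chi$ be a nontrivial additive character of $\mathbb F_k$. For $s\ne0$, the matrix $(\chi(s\langle x,y\rangle))_{x,y}$ has orthogonal rows and operator norm $\sqrt D$. Expanding $\mathbf 1\{z=0\}=k^{-1}\sum_s\chi(sz)$ shows that all probability vectors $p,q$ satisfy
$$(p\times q)(\langle x,y\rangle=0)\ge\frac1k-\sqrt D\,\|p\|_2\|q\|_2\ge\frac1k-\frac{\sqrt D}2\left(\|p\|_2^2+\|q\|_2^2\right).\tag{4}$$

*The score.* For a window of length $2\le m\le\sqrt k+1$, define
$$O=\sum_{i\ne l}\mathbf 1\{\langle X_i,Y_l\rangle=0\},\qquad H=\sum_i\mathbf 1\{\langle X_i,Y_i\rangle=0\},$$
$$R=\sum_{i<m}\bigl(\mathbf 1\{X_i=X_{i+1}\}+\mathbf 1\{Y_i=Y_{i+1}\}\bigr),\qquad \psi=\mathbf 1\{O\ge1\}-kH-\frac{k\sqrt D}2R.$$
We claim that $\psi/(m-1)$ is an $m$-score. Since $\psi\le1$, it suffices to show that $\mathbb E_{Q_\theta}\psi\le0$ when the window contains no joint change.

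- Suppose that one marginal is constant throughout the window. Then $\mathbb EO=(m-1)\mathbb EH\le k\,\mathbb EH$, so $\mathbb E\psi\le0$.
- Otherwise, some step changes $p$, and some step changes $q$ and hence keeps $p$. There are then two consecutive steps, sharing an index $t$, of which one keeps $p$ and the other changes $p$. The latter keeps $q$. Thus $\mathbb ER\ge\|p_t\|_2^2+\|q_t\|_2^2$. Applying (4) at time $t$ gives $k\,\mathbb EH+\frac{k\sqrt D}2\mathbb ER\ge1$, and again $\mathbb E\psi\le0$.

*Its mean under the alternative.* Under $P_{k,d}$, both marginals are uniform on the nonzero vectors. We have $H=0$ and $\mathbb ER=2(m-1)/(D-1)$, so the expected penalty vanishes as $d\to\infty$.

The vectors $X_1,\dots,X_m$ are linearly independent with probability tending to one. Given such vectors, the map $y\mapsto(\langle X_i,y\rangle)_{i\le m}$ sends the uniform law to the uniform law on $\mathbb F_k^m$. The law of $Y_l$ conditions only on coordinate $l$ being nonzero. The variables $\langle X_i,Y_l\rangle$, $i\ne l$, are therefore conditionally independent and uniform. Since $(m-1)^2\le k$, we obtain
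$$\lim_{d\to\infty}\mathbb E\psi=1-(1-1/k)^{m(m-1)}\ge1-e^{-(m-1)^2/k}\ge(1-e^{-1})\frac{(m-1)^2}k.$$
For large $d$, it follows that $\kappa_m\ge0.63(m-1)/k$ for all $2\le m\le\sqrt k+1$.

*Comparison with $\kappa$.* The laws $\Pi$ and $\tilde\Pi$ are uniform on sets of equal size, so
$$\kappa=\mathbb P\bigl(\langle X_1,Y_2\rangle=0\text{ or }\langle X_2,Y_1\rangle=0\bigr)\longrightarrow\frac2k-\frac1{k^2}.\tag{5}$$
Hence $1/k<\kappa<2/k$ for large $d$. This gives $\kappa_m\ge0.3(m-1)\kappa$ on the stated range, because $\kappa^{-1/2}<\sqrt k$. Taking $m=\sqrt k+1$ in Theorem 4 gives $\delta^{\rm all}\ge0.63/\sqrt k\ge0.44\sqrt\kappa$. ∎

**Details for Remark 3.** The growth bound follows from $\log(1+\lambda f)\le\lambda f$ and $\log(1+\lambda)\ge\lambda\log2$. The limit (5) holds for every field, and equals $3/4$ when $k=2$.

On nonzero vectors, $P_{2,d}(x,y)=(1-(-1)^{\langle x,y\rangle})/(D(D-1))$. The operator norm bound above then gives
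$$\mathrm{Cov}(g(X),h(Y))^2\le D^{-1}\,\mathrm{Var}\,g(X)\,\mathrm{Var}\,h(Y)$$
for all $g,h$. Sum this over orthonormal bases of the two reproducing kernel Hilbert spaces. The left side sums to HSIC. For kernels bounded by one, each sum of variances is at most one. Hence $\mathrm{HSIC}\le2^{-d}$. ∎
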